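# The Limit of Dynamic Compensation: A Sharp Root-Exponential Rate for Stable Ratios on Gaussian Data and Quasi-Uniform Grids

Claude

*Autonomous unpublished manuscript*

**Abstract.** DC-Solver improves a diffusion sampler by tuning one scalar per step, the compensation ratio, on fixed timesteps. Its analysis stops at retaining the polynomial order of the base sampler. We determine the best rate that stable ratios can give on Gaussian data with exact scores and $M$ quasi-uniform steps. Here stability means that old model outputs fade geometrically from the buffer. First, on one explicit Gaussian of dimension $O(\sqrt M)$, every stable schedule has error at least $e^{-C\sqrt M}$, even if it is tuned to the model and to the initial noise. Second, for standard base samplers, an iteration that uses no datapoints produces stable ratios with relative error at most $e^{-c\sqrt M}$ on all centered Gaussians at once. For UniPC these ratios can be arbitrarily close to one. Finally, we drop the restrictions on the grid and on stability. DDIM with first-order compensation, the constant ratio two, elliptic timesteps and a rescaled output is then exactly minimax on centered Gaussians, among linear samplers whose first evaluation is at the initial noise level.

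## 1 Introduction

A diffusion probabilistic model generates a sample by integrating an ODE whose right-hand side is a neural network. The cost is the number of function evaluations (NFE). Multistep samplers such as DPM-Solver++ [3] and UniPC [4] lower this cost by reusing a buffer of earlier outputs.

Zhao et al. [1] add *dynamic compensation* (DC) to such samplers. The newest buffer entry is replaced by an interpolated value, selected by a ratio $\rho_i$. They fit the ratios to ten reference trajectories and argue that the order of the base sampler survives. This leaves open how much a better choice of ratios could gain, and where the gain must end.

In this paper, we answer both questions for Gaussian data with exact scores. Let $M$ be the NFE, and let the steps have comparable lengths. We prove that the best error attainable with stable ratios is
$$\exp\big(-\Theta(\sqrt M)\big).$$
Accuracy $\epsilon$ therefore costs $\Theta(\log^2(1/\epsilon))$ evaluations, whereas order $q$ guarantees only $O(\epsilon^{-1/q})$. Both bounds cover the default configuration of [1]: UniPC with quadratic compensation. The lower bound applies to every search procedure that returns stable ratios, with any number of datapoints. The upper bound is constructive.

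We also find the exact limit when timesteps and coefficients are free. On Gaussian data, DDIM [2] is a product of orthogonal projections in a plane. Compensation with ratio two turns each projection into a reflection, and on a suitable grid this attains the minimax error.

## 2 Related Work

**Fast and learned samplers.** Methods such as DyWeight [5] learn several multistep coefficients per step. Jiao et al. [6] use Gaussians to show that the orders of DDIM and of a fixed second-order solver are tight. Kim et al. [7] bound the one-step error of scalar-coefficient solvers below by the distance to the span of the buffer. Our lower bound concerns the final error, so it allows errors from different steps to cancel. DDIM with first-order compensation is the heavy-ball sampler of [8], and at ratio two it is a form of asynchronous leapfrog [9].

**Sampling Gaussians.** Liu [10] obtains a root-exponential upper bound by sinc quadrature, with specially designed weights and a noise range that widens with the accuracy. Becker et al. [11] reduce minimax Gaussian sampling to Zolotarev's rational approximation problem. They attain the optimum up to constant factors, using an elliptic schedule and a custom discretization. The link with Zolotarev and the use of elliptic schedules are due to them.

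Both works choose their own noise levels. Theorems 1 and 2 instead settle the rate on a prescribed grid with one free scalar per step. Theorem 4 adds exact attainment, in relative ODE error, by a member of the DC family. Its extremal function is Zolotarev's, and its phase form is closely related to [12].

**Approximation on equispaced nodes.** The scale $\sqrt M$ is familiar from positive quadrature [13] and from the limits of stable approximation from equispaced samples [14]. Those results do not apply directly, because a sampler feeds its outputs back into the model. Our lower bound uses propagation of smallness for analytic functions, as Borwein, Erdélyi and Kós [15] do for polynomials with bounded coefficients.

## 3 Method

### 3.1 Preliminaries: Sampling with Dynamic Compensation

Let $(\alpha_t,\sigma_t)$ be the noise schedule and $x$ the diffusion state. For noise prediction, put $y=x/\alpha_t$ and $\tau=\sigma_t/\alpha_t$. For data prediction, put $y=x/\sigma_t$ and $\tau=\alpha_t/\sigma_t$. In both cases the diffusion ODE is
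$$\mathrm dy/\mathrm d\tau=F(y,\tau),$$
where $F$ is the model output. For timesteps $t_0>\dots>t_M$, write $\tau_i=\tau(t_i)$, $\Delta_i=\tau_{i+1}-\tau_i$ and $h=1/M$.

The sampler starts from $\tilde y_0=y_0$ and evaluates $\beta_i=F(\tilde y_i,\tau_i)$. With buffer entries $v_i$, its predictor and corrector are
$$\tilde y_{i+1}=y_i+\Delta_i\sum_{k=0}^{p-1}P_{ik}v_{i-k},\qquad y_{i+1}=y_i+\Delta_i\Big(b_i\beta_{i+1}+\sum_{k=0}^{p-1}Q_{ik}v_{i-k}\Big).\tag{1}$$
Here $\sum_kP_{ik}=b_i+\sum_kQ_{ik}=1$, and coefficients with $k>i$ vanish. Predictor-only samplers have $b_i=0$ and $Q=P$. As in UniPC, the last step is not corrected. The output is $\tilde y_M$, and the NFE is $M$.

Compensation of order $K\ge1$ sets $v_i=\beta_i$ for $i<K$, and afterwards
$$v_i=\Lambda_{i0}\beta_i+\sum_{k=1}^K\Lambda_{ik}v_{i-k}.\tag{2}$$
The $\Lambda_{ik}$ are the Lagrange weights of the nodes $t_i,\dots,t_{i-K}$ at the point $\rho_it_i+(1-\rho_i)t_{i-1}$. Thus $\rho_i=1$ means no compensation.

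Unrolling (2) gives $v_i=\sum_{j\le i}\pi_{ij}\beta_j$. For $0<\gamma<1$, we call the ratios **$(A,\gamma)$-stable** if
$$|\pi_{ij}|\le A\gamma^{i-j}\qquad\text{for all }j\le i.$$

The corrector can be eliminated in the classical way. By (1), $y_i-\tilde y_i$ is $\Delta_{i-1}$ times a combination of $\beta_i$ and $v_{i-1},\dots,v_{i-p}$, with coefficients summing to zero. Hence
$$\tilde y_{i+1}=\tilde y_i+\Delta_i\sum_{j\le i}a_{ij}F(\tilde y_j,\tau_j),\qquad\sum_{j\le i}a_{ij}=1.\tag{3}$$
If the ratios are stable, the coefficients in (1) are bounded and the steps are comparable, then
$$|a_{ij}|\le C\gamma^{i-j}.\tag{4}$$

### 3.2 The Error on Gaussian Data

For data $\mathcal N(0,\Sigma)$, the exact model acts on each eigendirection of $\Sigma$ by
$$F(y,\tau)=\frac{\tau y}{s+\tau^2}.$$
The parameter $s\in[0,\infty]$ is the variance for noise prediction and its reciprocal for data prediction.

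Let $z_i(s)$ be the value of $\tilde y_i$ when $y_0=1$. The exact solution ends at $T(s)=\big((s+\tau_M^2)/(s+\tau_0^2)\big)^{1/2}$. Define
$$E(s)=\frac{z_M(s)}{T(s)}-1,\qquad\mathcal E=\sup_{0\le s\le\infty}|E(s)|.$$
Then $\mathcal E$ is the least constant with $\|\tilde y_M-y(\tau_M)\|\le\mathcal E\,\|y(\tau_M)\|$ for all dimensions, covariances and initial points.

Put $\xi_i=-\tau_i^2$. Let $J$ be the segment joining $\xi_0$ and $\xi_M$, with midpoint $\bar\xi$ and half-length $L$. The function $E$ is holomorphic on $\Omega=\widehat{\mathbb C}\setminus J$. The row sums in (3) give $z_i(0)=\tau_i/\tau_0$, and clearly $z_i(\infty)=1$. Therefore
$$E(0)=E(\infty)=0.\tag{5}$$

We parametrize $\Omega$ by the unit disc through
$$s=\bar\xi+\tfrac L2\,(w+w^{-1}).$$
The range $s\in[0,\infty]$ corresponds to $w\in[0,w_0]$ for some $w_0<1$.

### 3.3 Choosing Ratios without Datapoints

The leading part of $E$ is governed by the numbers
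$$\kappa_i=\Delta_i\sum_{j\le i}a_{ij}(\tau_j-\tau_i)-\tfrac12\Delta_i^2.$$
The sum $e_m=\sum_{i<m}\kappa_i$ is exactly the error of $\tilde y_m$ on the model $F(y,\tau)=\tau$. We write $\kappa_i^0$ and $e_m^0$ for the values without compensation.

**Parametrization.** Fix a constant $B\ge K+p+2$, and let $\mathcal I$ be the set of multiples of $K+1$ in $[B,M-B]$. We compensate only at these steps. Let $J_j$ be the segment joining $\xi_{j-K}$ and $\xi_{j+1}$. Let
$$W_j=\sum_k\Delta_{j+k}Q_{j+k,k}$$
be the total weight of $v_j$ in the corrected state.

Write points of $J$ as $\xi=\bar\xi+L\cos\vartheta$ with $\vartheta\in[0,\pi]$. Given a sine polynomial $\phi(\xi)=\sum_{k=1}^{2n}\phi_k\sin k\vartheta$ and $\chi\in\{0,1\}$, set
$$\rho_j=1+\frac{h\int_{J_j}\phi-\chi\sum_{i=j-K}^{j}\kappa_i^0}{W_j\Delta_{j-1}}\quad(j\in\mathcal I),\qquad\rho_j=1\quad(j\notin\mathcal I).\tag{6}$$
Integrals over subsets of $J$ are with respect to Lebesgue measure.

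**Iteration.** By (5), there is a holomorphic function $G=\sum_{k\ge1}G_kw^k$ on $\Omega$ with $\mathrm dG/\mathrm ds=-E/s$. Its coefficients are computed by running (3) on truncated power series. We drive the first $n$ of them to zero.

> **Algorithm 1: Computing the ratios.**
> **Require:** a base sampler, timesteps, $K$, $n$ and $\chi$.
> Set $\phi\leftarrow0$. Repeat $n$ times:
> 1. Form the ratios (6) and compute $G_1,\dots,G_{2n}$.
> 2. For $1\le k\le2n$, set $\phi_k\leftarrow\min\{1,2-k/n\}\,\big(\phi_k-G_k/(\pi h)\big)$.
>
> **Return:** the ratios (6) for the final $\phi$.

## 4 Results

### 4.1 Assumptions

**Assumption 1.** The endpoints $t_0,t_M$ are fixed. Between them, $\tau(t)$ is positive and $C^2$ with nonvanishing derivative. The grid is quasi-uniform: $h/B\le|\Delta_i|\le Bh$.

**Assumption 2.** The coefficients $P_{ik},Q_{ik},b_i$ are real and at most $B$ in absolute value.

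**Assumption 3.** $|W_j|\ge h/B$ for $B\le j\le M-B$.

Assumption 3 says that the buffer affects the state. We call the base sampler *second order* if also $|e_m^0|\le Bh^2$ for all $m$.

These conditions hold for the usual samplers on grids that are uniform in a smooth time variable, such as $t$ or log-SNR. Away from boundedly many initial and final steps, their coefficients tend to constants. Thus $W_j/\Delta_j\to1$ for DDIM and multistep DPM-Solver++. For UniPC-1, 2 and 3, the limits are $1/2$, $7/12$ and $5/8$. Both UniPC and DPM-Solver++(2M) are second order in our sense.

Constants $c,C>0$ may change from line to line. They depend only on $\tau$, the endpoints, $B,p,K$ and, where these appear, $A,\gamma$.

### 4.2 Main Results

**Theorem 1 (lower bound).** *Under Assumptions 1 and 2, fix $A$ and $\gamma$. There are $C_1,C_2$ such that the following holds for all large $M$. Let $N=\lceil C_1\sqrt M\rceil$ and $s_k=1+k/N$ for $1\le k\le N$. Then all real $(A,\gamma)$-stable ratios satisfy*
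$$\max_k|E(s_k)|\ge e^{-C_2\sqrt M}.$$

Consider the $N$-dimensional diagonal Gaussian with parameters $s_k$. For every initial point and every stable schedule, Theorem 1 gives
$$\|\tilde y_M-y(\tau_M)\|\ge e^{-C_2\sqrt M}\min_k|y^{(k)}(\tau_M)|.$$
For the usual isotropic Gaussian initial noise, a union bound shows that the minimum exceeds $c/N$ with probability at least $1/2$. The mean squared error is therefore at least $e^{-C\sqrt M}$, even if stable ratios are chosen separately for each noise.

**Theorem 2 (matching construction).** *Suppose that Assumptions 1–3 hold.*

*(a) There are $c_1,c_2$ such that, for large $M$, Algorithm 1 with $\chi=1$ and $n=\lfloor c_1\sqrt M\rfloor$ returns real ratios with $|\rho_i|\le C$ and $\mathcal E\le e^{-c_2\sqrt M}$.*

*(b) Let the base sampler be second order, and fix $0<\eta\le1$. For large $M$, Algorithm 1 with $\chi=0$ and $n=\lfloor c_1\sqrt{\eta M}\rfloor$ returns real ratios with $|\rho_i-1|\le\eta$ and $\mathcal E\le e^{-c_2\sqrt{\eta M}}$.*

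*In both cases $|\pi_{ij}|\le C$, and $\pi_{ij}=0$ for $i-j>K$. In particular, the ratios are stable.*

**Corollary 3.** *Take UniPC-1, 2 or 3 with $K=2$, timesteps uniform in $t$, and $\tau$ as in Assumption 1. For each fixed $0<\eta<1/3$,*
$$\inf\{\mathcal E:\ |\rho_i-1|\le\eta\text{ for all }i\}=\exp\big(-\Theta(\sqrt M)\big).$$

*Proof.* Here $\Lambda_{i1}=1-\rho_i^2$ and $\Lambda_{i2}=\rho_i(\rho_i-1)/2$. On the stated range,
$$|\Lambda_{i1}|+|\Lambda_{i2}|=|\rho_i-1|\,(1+3\rho_i/2)\le\gamma_0<1.$$
Induction in (2) gives $|\pi_{ij}|\le2\gamma_0^{(i-j)/2}$. All these schedules are therefore stable, and Theorems 1 and 2(b) apply. ∎

### 4.3 More Analyses

**The exact limit with free timesteps.** A *linear sampler* makes $M$ evaluations at fixed positive levels, the first of which is $\tau_0$. Its query points and its output are fixed real linear combinations of $y_0$ and earlier model outputs. This includes (1)–(2) with any ratios and any grid.

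Let $\tau_-<\tau_+$ be the two endpoints and $\ell=\tau_-/\tau_+$. With $\mathbf K$ the complete elliptic integral of the first kind, as a function of the modulus, put
$$\mu=\frac{\pi\mathbf K(\ell)}{\mathbf K(\sqrt{1-\ell^2})},\qquad g(X)=\sum_{k\ge1\text{ odd}}\frac{2\sin kX}{k\cosh(k\mu M)},\qquad\delta_M=\max_X|g(X)|.$$
The *elliptic grid* divides $[\tau_-,\tau_+]$ into $M$ parts of equal measure under
$$\big((\tau^2-\tau_-^2)(\tau_+^2-\tau^2)\big)^{-1/2}\,\mathrm d\tau.$$

**Theorem 4.** *For any $M\ge1$, run DDIM on the elliptic grid with $K=1$ and $\rho_i=2$ for $i\ge1$. Multiply the output by $2/(1+\cos\delta_M)$. On centered Gaussians this sampler has*
$$\mathcal E=\tan^2(\delta_M/2)=(4+o(1))\,e^{-2\mu M},$$
*and no linear sampler with $M$ evaluations has a smaller $\mathcal E$.*

For $\tau_+/\tau_-=500$ we have $\mu\approx0.649$. The bound $\delta_M\le4\operatorname{artanh}(e^{-\mu M})$ then gives $\mathcal E<0.0062$ at 5 NFE and $\mathcal E<10^{-5}$ at 10 NFE. Theorem 1 does not apply here: the grid clusters at its ends, and ratio two does not have fading memory.

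**Other learned solvers.** The proof of Theorem 1 uses only Assumption 1, (3) and (4). It therefore covers all samplers of the form (3) with bounded history and bounded coefficients, even when every coefficient is learned.

**Limitations.** The upper bounds concern Gaussian data with exact scores. They do not cover guidance between different covariances. Theorems 1 and 2 are asymptotic, and their constants in the exponent do not match. We do not show that the greedy search of [1] finds the ratios of Theorem 2, or determine the best rate of unstable ratios on a quasi-uniform grid.

## 5 Conclusions

On Gaussian data and a quasi-uniform grid, one scalar per step takes standard samplers to the rate $\exp(-\Theta(\sqrt M))$. No stable choice of ratios improves the power of $M$ in the exponent, and neither does learning all coefficients of a bounded multistep rule. With free timesteps, the exact optimum among linear samplers is reached by rescaled DDIM with ratio two.

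## Appendix A. Convergence on Quasi-Uniform Grids

### A.1 Local Expansion of the Error

Both bounds rest on an estimate of $E$ that remains valid within distance $O(h)$ of its poles.

**Lemma 5.** *Suppose that Assumption 1, (3) and (4) hold, with real or complex $a_{ij}$. Fix $c_0>0$. For $s\in\mathbb C\setminus J$, put $d=\min\{1,\min_{0\le i\le M}|s-\xi_i|\}$. If $d\ge c_0h$, then*
$$|E(s)|\le\frac{Ch}d,\qquad\Big|E(s)-\sum_{i<M}\frac{\kappa_is}{(s-\xi_i)^2}\Big|\le\frac{Ch^2}{d^2},$$
*where $C$ also depends on $c_0$.*

*Proof.* By conjugation and continuity, assume $\operatorname{Im}s>0$. Let $Y_i=(s+\tau_i^2)^{1/2}$, taken in the first quadrant. Put
$$\varepsilon_i=\frac h{\min\{1,|s-\xi_i|\}},\qquad m=m_{ij}=1+|i-j|.$$
Then $h\le\varepsilon_i\le h/d\le1/c_0$.

Since $|\xi_i-\xi_j|\asymp h|i-j|$ and $d\ge c_0h$, we have $|s-\xi_j|\le Cm|s-\xi_i|$. If $\xi_{i_0}$ is a nearest node, then also $|s-\xi_i|\ge\max\{d,ch|i-i_0|\}$. These facts give
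$$|Y_j/Y_i|^{\pm2}\le Cm,\qquad\varepsilon_j\le Cm\varepsilon_i,\qquad\sum_i\varepsilon_i^2\le Ch/d.\tag{7}$$
By (4), $\sum_j|a_{ij}|m^4\le C$. In particular, $|\kappa_i|\le Ch^2$.

*Step 1: the local defect.* Let $u=(\tau_j^2-\tau_i^2)/Y_i^2$, so that $|u|\le Cm\varepsilon_i$. The ratio $Y_j/Y_i$ has positive real part, so it is the principal square root of $1+u$. Thus
$$Y_j/Y_i=1+\tfrac u2-\tfrac{u^2}8+O(|u|^3),\qquad Y_i/Y_j=1-\tfrac u2+O(m|u|^2).$$
For $|u|\le1/2$ these are Taylor expansions. For $|u|>1/2$ they follow from $|Y_j/Y_i|\le1+|u|$ and (7). Substituting $u$ and using $h\le\varepsilon_i$, we get
$$\frac{\Delta_i\tau_j}{Y_iY_j}=\frac{\Delta_i\tau_i}{Y_i^2}+\frac{\Delta_i(\tau_j-\tau_i)s}{Y_i^4}+O(m^3\varepsilon_i^3),$$
$$\frac{Y_{i+1}}{Y_i}-1=\frac{\Delta_i\tau_i}{Y_i^2}+\frac{\Delta_i^2s}{2Y_i^4}+O(\varepsilon_i^3).$$
Also $Y_i/Y_{i+1}=1+O(\varepsilon_i)$ and $h^2|s|/|Y_i|^4\le C\varepsilon_i^2$. Summing against $a_{ij}$ gives
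$$r_i:=\frac{\Delta_i\sum_ja_{ij}\tau_j/Y_j-(Y_{i+1}-Y_i)}{Y_{i+1}}=\frac{\kappa_is}{(s-\xi_i)^2}+O(\varepsilon_i^3)=O(\varepsilon_i^2).\tag{8}$$

*Step 2: accumulation.* Put $\zeta_i=z_iY_0/Y_i$, so that $\zeta_0=1$ and $\zeta_M=1+E$. Equation (3) becomes
$$\zeta_{i+1}-\zeta_i=r_i\zeta_i+\sum_{j<i}a_{ij}\frac{\Delta_i\tau_j}{Y_jY_{i+1}}(\zeta_j-\zeta_i).\tag{9}$$
By (7), the fraction is $O(m\varepsilon_i)$. Let $Z_i=\max_{j\le i}|\zeta_j|$. Bounding $|\zeta_j-\zeta_i|$ by $2Z_i$ proves the case $q=1$ of
$$|\zeta_{i+1}-\zeta_i|\le C\varepsilon_i^qZ_i\qquad\text{for all }i.\tag{10}$$

Whenever (10) holds with $q\in\{1,2\}$, (7) gives $|\zeta_j-\zeta_i|\le Cm^{q+1}\varepsilon_i^qZ_i$. The sum in (9) is then $O(\varepsilon_i^{q+1}Z_i)$. Applying this once proves (10) for $q=2$. Applying it again shows that the sum is $O(\varepsilon_i^3Z_i)$.

It follows that $Z_M\le\prod_i(1+C\varepsilon_i^2)\le C$, and hence $|\zeta_i-1|\le Ch/d$ for all $i$. This proves the first claim. Summing (9) gives
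$$E=\sum_ir_i+\sum_ir_i(\zeta_i-1)+O\Big(\sum_i\varepsilon_i^3\Big).$$
The second claim follows from (7), (8) and $\varepsilon_i\le h/d$. ∎

The circles $|w|=\text{const}$ correspond to ellipses with foci $\xi_0,\xi_M$:
$$|s-\xi_0|+|s-\xi_M|-2L=L(1-|w|)^2/|w|.\tag{11}$$
By the triangle inequality,
$$D(s):=\operatorname{dist}(s,J)\ge\tfrac L2(1-|w|)^2.\tag{12}$$

### A.2 Global Lower Bound: Proof of Theorem 1

*Step 1: the error is large near the end of $J$.* Let $s_*=(\xi_{M-1}+\xi_M)/2$. Consider the rational function
$$(1+E)^2=z_M(s)^2\,\frac{s-\xi_0}{s-\xi_M}$$
on the disc of radius $|\xi_M-\xi_{M-1}|/4$ about $s_*$. It is holomorphic there, and is bounded by $C$ by Lemma 5 and continuity. Its value at $s_*$ is nonpositive, since $z_M(s_*)$ is real.

By Cauchy's estimate, its real part is at most $1/4$ at $s^\circ=s_*+\mathrm ich$, for a small constant $c$. If $|E|<1/4$, that real part exceeds $7/16$. Therefore
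$$|E(s^\circ)|\ge1/4.$$

Since $|s_*-\xi_M|\le Ch$, the left side of (11) at $s^\circ$ is at least a constant times $h$. Thus $|w(s^\circ)|\le1-2\omega$, where $\omega=c\sqrt h$ with a smaller constant.

*Step 2: the error is bounded on a slightly larger disc.* Let $f(u)$ be the value of $E$ at $w=(1-\omega)u$. By (12) and Lemma 5, $|f|\le C_0$ on the closed unit disc. By Step 1, $|f(u^\circ)|\ge1/4$ at some point with $|u^\circ|\le1-\omega$. Neither $\omega$ nor $C_0$ depends on the particular stable schedule.

*Step 3: interpolation.* For large $M$, the points $u_k$ corresponding to $s_k$ lie in a fixed compact subinterval of $[0,1)$. They satisfy $|u_k-u_l|\ge c|k-l|/N$. Let
$$\mathcal B(u)=\prod_{k=1}^N\frac{u-u_k}{1-u_ku},$$
and let $\mathcal B_k$ be this product without its $k$th factor. Then
$$|\mathcal B_k(u_k)|\ge(c/N)^{N-1}(k-1)!\,(N-k)!\ge e^{-CN}.$$
The identity
$$1-\Big|\frac{u-u_k}{1-u_ku}\Big|^2=\frac{(1-|u|^2)(1-u_k^2)}{|1-u_ku|^2}$$
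gives $|\mathcal B(u^\circ)|\le e^{-c\omega N}$.

The interpolant $I=\sum_kf(u_k)\mathcal B_k/\mathcal B_k(u_k)$ is bounded on the disc by
$$\lambda:=Ne^{CN}\max_k|E(s_k)|.$$
The function $(f-I)/\mathcal B$ is holomorphic. By the maximum principle it is bounded by $C_0+\lambda$. Hence
$$\tfrac14\le|f(u^\circ)|\le2\lambda+C_0e^{-c\omega N}.$$
Choose $C_1$ so that the last term is at most $1/8$ for $N=\lceil C_1\sqrt M\rceil$. Then $\lambda\ge1/16$, which proves the theorem. ∎

### A.3 Global Convergence: Proof of Theorem 2

We allow complex coefficients $\phi_k$ and use the supremum norm on $J$. Let $\|\phi\|\le R$, where $R=1$ in case (a) and $R=c\eta\le1$ in case (b).

By (6) and Assumptions 1–3, $|\rho_j-1|\le CR$. In case (b), a small $c$ makes this at most $\eta$. The Lagrange weights are bounded, and each compensated step follows $K$ uncompensated steps. This gives the stated bounds on $\pi_{ij}$. Thus (4) holds with $\gamma=1/2$, uniformly in $\phi$ and $R$.

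*Step 1: the ratios prescribe the leading error.* Run the sampler on $F(y,\tau)=\tau$. Interpolation reproduces affine functions of $t$, and $\tau$ is $C^2$. Hence, for $j\in\mathcal I$,
$$v_j-\tau_j=(\rho_j-1)\Delta_{j-1}+O(h^2).$$

The outputs of this model do not depend on the state, so the effects of different compensations add. By (1), compensation at $j$ does not change $\tilde y_m$ for $m\le j$, and changes it by $O(h^2)$ for $j<m\le j+p$. For $m>j+p$ the change is $W_j(v_j-\tau_j)$. This equals the numerator in (6) up to $O(h^3)$.

The segments $J_j$ tile $J$ apart from two end pieces of length $O(h)$. Summing over $j$ gives
$$e_m=(1-\chi)e_m^0+h\int_{[\xi_0,\xi_m]}\phi+O(h^2),$$
where $[\xi_0,\xi_m]$ is the segment joining the two points. In both cases $(1-\chi)e_m^0=O(h^2)$.

Let $\nu$ be the measure with masses $\kappa_i$ at $\xi_i$, minus $h\phi\,\mathrm d\xi$. The last display shows that $\nu$ assigns $O(h^2)$ to every interval. Integration by parts gives
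$$\Big|\int_J\frac{\mathrm d\nu(\xi)}{(s-\xi)^2}\Big|\le\frac{Ch^2}{D(s)^2}.\tag{13}$$

*Step 2: the remainder.* Define
$$H(s)=\frac{E(s)}s-h\int_J\frac{\phi(\xi)\,\mathrm d\xi}{(s-\xi)^2},\qquad S(s)=G(s)-h\int_J\frac{\phi(\xi)\,\mathrm d\xi}{s-\xi}.$$
Then $S'=-H$ and $S(\infty)=0$. We claim that
$$|H(s)|\le Ch^2/D(s)^2\qquad\text{whenever }D(s)\ge h.$$

On a fixed annulus $c\le|s|\le C$ containing $J$ in its interior, this follows from Lemma 5 and (13). By (5), $H$ is holomorphic at $0$ and $s^2H$ is holomorphic at $\infty$. The maximum principle therefore extends the bound inside and outside the annulus.

Integrate $H$ from $s$ to infinity along the ray pointing away from the nearest point of $J$. The distance to $J$ grows at unit speed on this ray, so
$$|S(s)|\le Ch^2/D(s)\qquad\text{whenever }D(s)\ge h.$$
If $n\ge2$ and $n^2h$ is small enough, (12) now yields
$$\max_{|w|=1-1/n}|S|\le Ch^2n^2.\tag{14}$$

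*Step 3: contraction.* The Cauchy transform formula for Chebyshev polynomials of the second kind reads
$$\int_J\frac{\sin k\vartheta}{s-\xi}\,\mathrm d\xi=\pi w^k.$$
Thus $S=\sum_{k\ge1}S_kw^k$, with $S_k=G_k-\pi h\phi_k$ for $k\le2n$. Put
$$V(w)=\sum_{k=1}^{2n}\min\{1,2-k/n\}\,S_kw^k.$$
One iteration of Algorithm 1 is the map
$$\Phi(\phi)=-\frac{V(e^{\mathrm i\vartheta})-V(e^{-\mathrm i\vartheta})}{2\pi\mathrm ih}.$$

The polynomial $V$ is a de la Vallée Poussin mean of $S$: twice one Fejér mean minus another. On $|w|=1-1/n$, its maximum is therefore at most three times that of $S$. Since $\deg V\le2n$, passing to the unit circle costs a factor of at most $(1-1/n)^{-2n}\le16$. By (14),
$$\|\Phi(\phi)\|\le Chn^2\le R/4,$$
provided $c_1$ is small enough.

The coefficients of $\Phi(\phi)$ are polynomials in the $\phi_k$, and $\Phi$ maps the complex ball of radius $R$ into that of radius $R/4$. Cauchy's estimate on complex lines bounds its derivative on the smaller ball by $(R/4)/(3R/4)=1/3$.

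So $\Phi$ is a contraction of the smaller ball. It also preserves real coefficients. The iterates from $0$ therefore converge to a real fixed point $\phi^*$, and
$$\|\phi^{(n)}-\phi^*\|\le3^{-n}R/4.$$

*Step 4: the error.* At the fixed point, $G_1=\dots=G_n=0$. Thus $E=-s\,\mathrm dG/\mathrm ds$ vanishes to order at least $n+1$ at $w=0$.

Fix $w_1\in(w_0,1)$. By Lemma 5, $|E|\le Ch$ on $|w|\le w_1$ for every $\phi$ with $\|\phi\|\le R$. At $\phi^*$, the Schwarz lemma gives $\mathcal E\le Ch(w_0/w_1)^{n+1}$. By Cauchy's estimate in $\phi$, replacing $\phi^*$ with $\phi^{(n)}$ changes $E$ by at most $Ch3^{-n}$ on $[0,\infty]$. The returned ratios therefore satisfy
$$\mathcal E\le Ch\big((w_0/w_1)^{n+1}+3^{-n}\big),$$
which proves both parts. ∎

## Appendix B. Ratio Two: Proof of Theorem 4

*Step 1: reflections.* Before the output is rescaled, the sampler is
$$z_{i+1}=z_i+\Delta_iv_i,\qquad v_0=\beta_0,\qquad v_i=2\beta_i-v_{i-1}.$$
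Let $a=\sqrt s>0$, and define the plane vectors
$$\mathbf n_i=(a,\tau_i),\qquad\mathbf u_i=\big((z_i-\tau_iv_i)/a,\ v_i\big).$$
Then $\langle\mathbf u_i,\mathbf n_i\rangle=z_i$ and $\langle\mathbf u_i,\mathbf n_{i+1}\rangle=z_{i+1}$. Also $\mathbf u_0=\mathbf n_0/|\mathbf n_0|^2$.

The projection of $\mathbf u_{i-1}$ onto $\mathbf n_i$ is $z_i\mathbf n_i/|\mathbf n_i|^2$, whose second coordinate is $\beta_i$. The reflection of $\mathbf u_{i-1}$ in the line $\mathbb R\mathbf n_i$ thus has second coordinate $v_i$, and inner product $z_i$ with $\mathbf n_i$. So it equals $\mathbf u_i$.

Reflections preserve length and reverse the angle to $\mathbf n_i$. Since $T=|\mathbf n_M|/|\mathbf n_0|$, we obtain
$$\frac{z_M}T=\cos\delta(a),\qquad\delta(a)=\sum_{i=0}^{M-1}(-1)^i(\theta_{i+1}-\theta_i),\qquad\theta_i=\arctan\frac{\tau_i}a.$$

*Step 2: equioscillation.* Extend $\theta_i$ to $\operatorname{Re}a>0$ as the harmonic function
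$$\tfrac12\big(\arg(a+\mathrm i\tau_i)-\arg(a-\mathrm i\tau_i)\big).$$
Its boundary values are $\pi/2$ between $-\mathrm i\tau_i$ and $\mathrm i\tau_i$, and zero elsewhere. Hence $\delta$ extends to a bounded harmonic function. Its boundary values alternate between $\pi/2$ and $-\pi/2$ on the grid cells of $\pm\mathrm i[\tau_-,\tau_+]$, symmetrically about the real axis, and vanish elsewhere.

A positive multiple of the Schwarz–Christoffel map
$$a\longmapsto\int_0^a\frac{\mathrm du}{\sqrt{(u^2+\tau_-^2)(u^2+\tau_+^2)}}$$
takes the half-plane onto the rectangle $0<X<\pi M$, $|Y|<\mu M$. It takes the positive axis to $Y=0$, and the segments $\pm\mathrm i[\tau_-,\tau_+]$ to the horizontal sides. By the choice of grid, each cell has an image of length $\pi$.

Up to one overall sign, the boundary data are now $\frac\pi2\operatorname{sgn}\sin X$ on both horizontal sides and zero on the vertical sides. Separation of variables gives
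$$\delta=\pm\sum_{k\ge1\text{ odd}}\frac{2\sin kX\,\cosh kY}{k\cosh(k\mu M)}.$$

On the positive axis, $\delta=\pm g(X)$. The maximum principle gives $0<\delta_M<\pi/2$, and the series gives $\delta_M=(4+o(1))e^{-\mu M}$. The function $|g|$ has period $\pi$ and vanishes at multiples of $\pi$. So $\cos\delta$ alternates between its extremes $1$ and $\cos\delta_M$ at $2M+1$ points of $s\in[0,\infty]$. After rescaling, $E$ alternates at these points between its extremes $\pm\tan^2(\delta_M/2)$.

*Step 3: optimality.* We use the classical alternation argument. By induction over the evaluations, the output of any linear sampler for $y_0=1$ has the form
$$\frac{U(s)}{(s+\tau_0^2)\,Q(s)},$$
where $\deg U\le M$, $\deg Q=M-1$, and $Q>0$ on $[0,\infty)$. Write $U_*,Q_*$ for the polynomials of our sampler.

Suppose another linear sampler has smaller $\mathcal E$. The difference of the two outputs then has strictly alternating signs at the $2M+1$ points, and so has at least $2M$ zeros in $(0,\infty)$. But its numerator $UQ_*-U_*Q$ is a nonzero polynomial of degree at most $2M-1$, a contradiction. ∎
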